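\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{One Student Too Many: A Zero--One Law for Manipulation by Mid-Sized Colleges in Random Markets with Complete Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often a college can manipulate the deferred acceptance algorithm (DAA) when all preference lists must be complete. The market has $m$ colleges with capacities of order $q$. Preferences are independent and uniformly random or, more generally, logit with bounded weights. For $\log m\ll q\le m^{1/9-\varepsilon}$, the answer turns on a single student. With at least as many seats as students, almost no college can gain from any misreport under student-proposing DAA. With one student more than there are seats, almost every college can obtain a set of students that dominates its truthful one. If also $q\gg\log^2m$ and colleges add up their logit utilities, college-proposing DAA makes the same jump one student earlier. In such a market with as many students as seats, almost every college can therefore manipulate the college-optimal stable mechanism, and almost none can manipulate the student-optimal one.
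\end{abstract}

\section{Introduction}

Many admissions systems collect rankings from students and colleges and turn them into a stable matching with the \emph{deferred acceptance algorithm} (DAA) \cite{GS}. No stable mechanism is strategyproof \cite{Roth82}, and a college with several seats may gain by lying even when the colleges propose \cite{Roth85}. The usual defense is that such opportunities are rare in large markets. The standard proofs assume small capacities, together with short lists or an imbalance between the two sides \cite{IM,KP,AKL}.

Aziz, Seedig and von Wedel \cite{ASW} considered colleges that have several seats and must rank all students, so that they can lie only by reordering their lists. They gave algorithms for finding such manipulations. In simulations with 15 to 30 colleges they found manipulable instances to be common, especially when the colleges propose. Two questions remain. \emph{What share of the colleges in a large market can gain by reordering their lists? Does it matter which side proposes?}

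We answer both for random markets with $m$ colleges whose capacities are of order $q$, in a range of $q$ that extends from polylogarithmic to $m^{1/9-\varepsilon}$. Preferences are independent logit rankings with bounded weights, which includes the uniform case. As in \cite{ASW}, the manipulator knows all lists and everybody else is truthful. Let $\Delta$ be the number of students minus the number of seats.

\begin{itemize}
\item Under \emph{student-proposing} DAA with $\Delta\le0$, almost every college has nothing to gain, whatever its responsive preferences over sets (Theorem~\ref{thm:sp0}). If $1\le\Delta\ll q/\log m$, almost every college has a manipulation that is an improvement under all responsive preferences (Theorem~\ref{thm:sp1}).
\item Under \emph{college-proposing} DAA with $\Delta\le-1$, almost every college has nothing to gain (Theorem~\ref{thm:cp0}). If $1\le\Delta+1\ll q/\log^2m$, almost every college can raise the sum of its logit utilities. For $\Delta\ge1$ in this range, the same holds under every stable mechanism (Theorem~\ref{thm:cp1}).
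\end{itemize}

This reverses two familiar conclusions. In uniform one-to-one markets where lists may be truncated, the balanced market is the manipulable one, and one extra agent removes almost all opportunities \cite{KMP,AKL}. Here the extra student creates them. Moreover, when students may be declared unacceptable, a college that can manipulate college-proposing DAA can also manipulate student-proposing DAA \cite{PS}. With complete lists and $\Delta=0$, this implication fails for almost every college.

The reason is that an unmatched student lets a college evade the completeness requirement: listing him has the effect of ending the list. Without such a student, a college that receives applications can reject a student it would have kept only by keeping one it would have rejected. The first student starts a chain of rejections and the second starts a chain of vacancies. These chains usually cancel before anyone new applies to the college.

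The main difficulty is that a college can choose among exponentially many sets of students to keep, whereas for a single choice the chance of a new applicant is only polynomially small. We show that, with high probability, all these choices together lead to only $o(m)$ additional applications in the whole market.

\section{Related Work}

Immorlica and Mahdian \cite{IM} showed that few agents can manipulate when one side submits short random lists. Kojima and Pathak \cite{KP} extended this to colleges of bounded capacity. With complete uniform lists in a balanced one-to-one market, almost every agent has several stable partners \cite{KMP}, and truncation by a single agent changes the outcome for almost everybody \cite{Kupfer}. Ashlagi, Kanoria and Leshno \cite{AKL} proved that any imbalance makes the share of agents with several stable partners vanish. Our Lemma~\ref{lem:loss} uses the method of these papers, in which a rejection chain either returns to its origin or reaches an empty place. For the capacities we consider, it usually returns.

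Teo, Sethuraman and Tan \cite{TST} studied manipulation with complete lists in one-to-one markets and observed in simulations that it seldom succeeds. Kobayashi and Matsui \cite{KM} characterized the attainable matchings through a \emph{suitor graph}, which was developed further in \cite{SDT}. The trails of Section~\ref{sec:sp} are paths in this graph, or equivalently vacancy chains \cite{BRR}. Gonczarowski \cite{Gon} showed that a surplus of proposers allows the coalition of all receivers to dispense with blacklists. Lemma~\ref{lem:sentinel} uses the same effect for one college.

S\"onmez \cite{Son} showed that a college can gain by withholding seats, and Azevedo \cite{Aze} studied this incentive for large firms. Gokhale et al.\ \cite{GNSV} compare capacity and preference manipulation on individual instances. The manipulation in Theorem~\ref{thm:cp1} imitates the withholding of one seat by means of a complete list.

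\section{Model}

There are $m\ge3$ colleges and a set $S$ of $n$ students. College $c$ has capacity $q(c)$, and each student has capacity one. Every agent ranks the whole other side strictly and prefers any partner to an empty place. A matching is \emph{stable} if there are no student and college, not matched together, who each have an empty place or prefer the other to a current partner. We write
\[
\Delta=n-\sum_c q(c),\qquad L=\log m .
\]

Fix $\kappa\ge1$. Capacities are arbitrary integers in $[q,\kappa q]$, where $q$ is a positive integer. Agent $a$ ranks the possible partners $a'$ by the utilities
\[
u_a(a')=\log w_{aa'}+\eta_{aa'} .
\]
The weights $w_{aa'}\in[1,\kappa]$ are arbitrary, and the $\eta_{aa'}$ are independent standard Gumbel variables. Equivalently, the variables $e^{-u_a(a')}$ are independent exponentials with rates $w_{aa'}$. Equal weights give the impartial culture used in \cite{ASW}. All implicit constants depend only on $\kappa$.

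For sets of students of equal size, $H$ \emph{dominates} $H'$ for $c$ if, for each $i$, the $i$th best member of $H$ is at least as good as the $i$th best member of $H'$. Then $H$ is at least as good as $H'$ under all responsive preferences. A \emph{report} of $c$ is any complete ranking of $S$. Under a given mechanism, with all other agents truthful, we say that
\begin{itemize}
\item a report is \emph{beneficial} if it yields a set that dominates the truthful set and differs from it, as in \cite{ASW};
\item a report is \emph{profitable} if it yields a set of higher total utility;
\item $c$ \emph{has nothing to gain} if its truthful set dominates the outcome of every report.
\end{itemize}
A beneficial report is profitable, and a college with nothing to gain has no profitable report.

\section{Deferred Acceptance Algorithms}

In DAA, a proposer with an empty place approaches the next agent on its list. A receiver holds its best proposals, up to its capacity, and rejects the others. Students' proposals are called \emph{applications} and colleges' proposals \emph{offers}. A student who is not currently held is \emph{free}. We use three classical facts \cite{RS}, which remain valid when some partners are unacceptable.

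\begin{itemize}
\item[(F1)] The final set of proposals does not depend on the order of the steps, even if a receiver postpones its rejections.
\item[(F2)] A college's set in any stable matching is dominated by its set under college-proposing DAA, and dominates its set under student-proposing DAA.
\item[(F3)] Each agent has the same number of partners in all stable matchings. A college with a vacancy has the same partners in all of them.
\end{itemize}

Student-proposing DAA does not consult a college's list until it has more applicants than seats. By (F3), the number of students that a college obtains from a stable mechanism is therefore the same for all reports.

\paragraph{Revealing the preferences}
We reveal each proposer's list one entry at a time. For each receiver we reveal only the relative order of those who have approached it. Put $(N,b,g)=(m,q,1)$ if students propose and $(N,b,g)=(n,1,q)$ if colleges propose. Thus $N$ is the number of receivers, and $b$ and $g$ are the scales of the receivers' and proposers' capacities. Conditionally on the history, the following hold.

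\begin{itemize}
\item[(D1)] If at most $N/2$ entries of a list are known, any given remaining receiver comes next with probability between $1/(\kappa N)$ and $2\kappa/N$.
\item[(D2)] A receiver that has seen $r$ proposals ranks a new one among its best $b$ with probability at least $b/(b+\kappa r)$.
\end{itemize}

The first holds because the next entry is chosen in proportion to the weights. The second is trivial for $r<b$. Otherwise, given the order of the $r$ exponential variables, their spacings are independent exponentials with rates at most $\kappa r$. A new variable of rate at least one exceeds the $b$th smallest with probability at most $(1+1/(\kappa r))^{-b}\le\kappa r/(b+\kappa r)$.

We also use two standard facts about a sequence of trials, each of which succeeds with conditional probability at least $\pi$. The number of successes stochastically dominates a binomial variable. Up to a bounded stopping time, its expectation is at least $\pi$ times the expected number of trials. The reverse statements hold for upper bounds on the probabilities.

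Set
\[
K=\gamma_1(b+L),\qquad \Lambda=\gamma_2\,gKL,
\]
where $\gamma_1\ge\kappa$ and then $\gamma_2$ are sufficiently large constants. A set of proposals is \emph{regular} if no receiver gets more than $K$ of them and no proposer makes more than $\Lambda$. While the revealed proposals are regular, the probability in (D2) is at least
\[
p=b/(b+\kappa K)=\Omega(1/L).
\]
The next lemma is a version of Wilson's coupon-collector bound \cite{Wil}.

\begin{lemma}\label{lem:reg}
Let $q\le m$, $n\le2\kappa qm$ and $\Lambda\le N/2$. Change the capacity of one college $c$ by at most one, and suppose that the receivers' total capacity is then at least the proposers'. With probability at least $1-1/m$, the proposals of DAA are regular. If students propose, this remains true when $c$ postpones rejections, and when the run is followed by at most $m$ further applications of free students while $c$ rejects everybody.
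\end{lemma}

\begin{proof}
Stop as soon as regularity fails. One side has unit capacities, so a receiver that has never been full has not been approached by the current proposer. It gets the next proposal with probability at least $1/(\kappa N)$. Once all receivers are full, no proposer has an empty place. By the Chernoff bound there are at most $M=O(N(b+L))$ proposals, including the further ones. Here and below, the exceptional probability can be made smaller than any fixed power of $1/m$.

By (D1), the number of these proposals that go to a given receiver is dominated by $\mathrm{Bin}(M,2\kappa/N)$, and hence is at most $K$. A given proposer is displaced only when a proposal reaches one of the $O(g)$ receivers that hold it, apart from at most one rejection by $c$ if students propose. This happens $O(gK)$ times, so the proposer is accepted $O(gK)$ times. But each of its proposals, except possibly one to $c$, is accepted with probability at least $p$. For large $\gamma_2$, it therefore makes at most $\Lambda$ proposals. A union bound over the $O(m^2)$ agents completes the proof.
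\end{proof}

\section{Manipulation of student-proposing DAA}\label{sec:sp}

Fix a college $c$ and call the other colleges \emph{ordinary}. We first show that when there are enough seats, with high probability no report attracts a new applicant to $c$. In this part we condition on the ranking of $c$, which may be arbitrary. We then turn to markets with too few seats.

\paragraph{States}
A \emph{state} is a set of applications consisting of an initial segment of each student's list. In a state, every ordinary college holds its best applicants up to capacity and has rejected the others. An application rejected by an ordinary college in one state is rejected in every larger state.

For $H\subseteq S$, let $R(H)$ be the final state of student-proposing DAA when $c$ keeps every member of $H$ who applies and rejects everybody else. Let $A(H)$ be the set of students who apply to $c$ in $R(H)$. By (F1), a partial execution in which $c$ has rejected no member of $H$ stays inside $R(H)$.

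\begin{lemma}\label{lem:least}
Suppose that in state $P$ every student either is held by an ordinary college, or belongs to $H$ and has applied to $c$. Then $R(H)\subseteq P$.
\end{lemma}

\begin{proof}
Consider the first application outside $P$ in the execution that defines $R(H)$, and let $s$ make it. All applications of $s$ in $P$ have been made and rejected by then. The execution so far lies in $P$, so no ordinary college holds $s$ in $P$. Hence $s\in H$ and $s$ has applied to $c$. But then $c$ has kept him, a contradiction.
\end{proof}

\paragraph{Sealed colleges}
Fix a \emph{level} $j\in\{q(c),q(c)-1\}$ such that
\begin{equation}\label{eq:seats}
n\le j+\sum_{d\ne c}q(d).
\end{equation}
The second value of $j$ is needed in Section~\ref{sec:cp}. The \emph{reference run} is truthful DAA with capacity $j$ for $c$, executed in two stages. In the first stage $c$ keeps everybody, which leads to $R(S)$. In the second stage, as long as $c$ has more than $j$ students, it rejects the worst. The resulting chain is followed until a vacancy is filled or somebody applies to $c$. During such a chain, \eqref{eq:seats} guarantees that some ordinary college has a vacancy.

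Let $P^*$ be the final state, $A^*$ the set of applicants to $c$, and $H^*$ the set it keeps. Thus $H^*$ consists of the best $\min(j,|A^*|)$ members of $A^*$. We call $c$ \emph{sealed at level $j$} if
\[
A(H)\subseteq A^*\quad\text{for every }H\subseteq A^*\text{ with }|H|=j .
\]

\begin{lemma}\label{lem:sealed}
Let $c$ be sealed at level $j$. In any execution in which $c$ retains at least $j$ students immediately after each of its rejections, all applicants to $c$ belong to $A^*$.
\end{lemma}

\begin{proof}
Consider the first applicant outside $A^*$. If $c$ has not yet rejected anyone, he lies in $A(S)\subseteq A^*$. Otherwise let $H$ consist of $j$ students retained after the latest rejection. Then $H\subseteq A^*$ and no member of $H$ has been rejected, so the applicant lies in $A(H)\subseteq A^*$. Both cases are contradictory.
\end{proof}

We will show that $c$ is sealed with probability $1-O(\delta)$. Here and below,
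\[
\delta=\frac{K^{9/4}L}{m^{1/4}},\qquad k=\big\lfloor (m/K)^{1/4}\big\rfloor,
\]
with $K=\gamma_1(q+L)$ and $\Lambda=\gamma_2KL$. We may assume that $\delta$ is less than a suitably small constant. Then Lemma~\ref{lem:reg} applies, and
\begin{equation}\label{eq:par}
K^3k^3L/m\le\delta,\qquad K^2L/k\le2\delta,\qquad \Lambda\le k/2 .
\end{equation}

\paragraph{Trails}
A \emph{trail} of length $i$ for a student $s_0$ is a sequence
\[
s_0,\ d_1,\ s_1,\ \dots,\ d_i,\ s_i
\]
in which $d_t$ is an ordinary college holding $s_{t-1}$, and $s_t$ is the best student rejected by $d_t$. If $c$ took $s_0$ back, then $d_1$ would take back $s_1$, and so on. Call the reference run \emph{slack} if at least $k+K$ ordinary colleges have a vacancy after its first stage.

\begin{lemma}\label{lem:trails}
With probability $1-O(\delta)$, the reference run is regular and at least one of the following holds.
\begin{itemize}
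\item[(i)] It is slack.
\item[(ii)] In $P^*$, every student of $A^*\setminus H^*$ has a trail of length $k$, and no college occurs twice in these trails.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose the run is not slack, and follow its second stage as long as it is regular. We maintain a trail for every student rejected by $c$, with no college occurring twice. All trails have length $k$, except for at most one \emph{open} trail, which is shorter and ends in the free student.

When $c$ is about to reject a student, nobody is free and so no trail is open. The rejected student starts an open trail of length zero. When the free student $f$ applies to a college $d$, we use the first applicable rule below.
\begin{enumerate}
\item \emph{Failure.} A trail is open, and $d$ is $c$, has a vacancy, or lies on another trail. We stop.
\item \emph{Cut.} The college is $d_t$ on some trail and prefers $f$ to $s_t$. It rejects a student $f'$, possibly $f$, who is now free and is its best rejected student. If $f'=s_{t-1}$, we end that trail at $s_{t-1}$. Otherwise we end it with $d_t,f'$.
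\item \emph{Extension.} A trail is open, and $d$ lies on no trail and accepts $f$. We append $d$ and the student it rejects to the open trail.
\item In all other cases the trails are unchanged.
\end{enumerate}
Rules 2--4 preserve the stated properties, since an application affects only the college that receives it. If there is no failure, (ii) holds at the end, because nobody is free then.

There are at most $K$ chains and at most $K$ trails. Each application fills a vacancy with probability at least $1/(\kappa m)$, so the expected number of applications in this stage is at most $\kappa Km$. Each reaches a trail with probability at most $2\kappa Kk/m$. The number $Z$ of cuts therefore satisfies $\E Z=O(K^2k)$. Trails have length at most $k$ and shrink only at cuts, so there are at most $k(K+Z)$ extensions.

Let $D$ count the applications made while a trail is open. Each is accepted with probability at least $p$, and an accepted one is an extension, a cut, or the failure. Hence
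\[
p\,\E D\le k(K+\E Z)+\E Z+1,\qquad\text{so}\qquad \E D=O(K^2k^2L).
\]
At any time, at most $1+(k+K)+Kk$ colleges would cause a failure. By (D1) and \eqref{eq:par}, a failure has probability $O(Kk/m)\,\E D=O(\delta)$. Lemma~\ref{lem:reg} bounds the probability of irregularity.
\end{proof}

\paragraph{Repairing the reference run}
Assume the conclusion of Lemma~\ref{lem:trails}, and let $H\subseteq A^*$ have size $j$. We build a state to which Lemma~\ref{lem:least} applies. If the run is slack, we use no trails. Otherwise the trails of the students in $H\setminus H^*$ are initially \emph{available}. A \emph{hit} is an application to a college $d_i$ on an available trail that $d_i$ ranks above $s_i$.

The \emph{repair for $H$} starts in $P^*$. College $c$ rejects the students of $H^*\setminus H$ one at a time, and rejects all further applicants. Each chain is followed until it fills a vacancy or makes a hit. At a hit at $d_i$, we add the application and simultaneously delete
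\begin{itemize}
\item the applications of $s_0$ after his application to $c$, and
\item for $1\le t<i$, the applications of $s_t$ after his application to $d_t$.
\end{itemize}
College $c$ takes $s_0$ back, and the trail ceases to be available.

Since $|H^*\setminus H|=|H\setminus H^*|$, every chain has an available trail if the run is not slack. If it is slack, at least $k$ colleges have vacancies throughout, because the second stage and the repair together fill at most $|A^*|\le K$ seats.

An application in the repair is \emph{new} if it is not in $P^*$ and has not been made earlier in this repair. We compare all repairs with one sequence of states $E_0\subseteq E_1\subseteq\cdots$ that does not depend on $H$. Let $E_0=P^*$ and let $c$ reject everybody. To obtain $E_{t+1}$, every student who is free in $E_t$ makes his next application, if he has one. At most $j$ students are free at any time, so
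\begin{equation}\label{eq:env}
|E_t\setminus P^*|\le jt\le Kt .
\end{equation}

\begin{lemma}\label{lem:repair}
As long as the repair for $H$ has made at most $T$ new applications, all its applications lie in $E_T$. If it finishes with at most $T$ new applications, then $R(H)\subseteq E_T$.
\end{lemma}

\begin{proof}
For the first claim, suppose that all applications so far lie in $E_t$ and that $s$ makes a new one. If it is not already in $E_t$, then $s$ has the same initial segment in $E_t$ as in the current state. No ordinary college holds him in the current state, so none does in $E_t$. The application therefore belongs to $E_{t+1}$.

For the second claim, note that the students in positions $0,\dots,k-1$ of the trails are all distinct, because distinct colleges hold them in $P^*$. While a trail is available, each of its colleges $d_t$ holds the same students as in $P^*$, and for $t<k$ its best rejected student is still $s_t$. Indeed, an added application could change this only by being a hit. A deletion concerns only students held by colleges of another trail. Such a student is not held by $d_t$, and for $t<k$ he is not $s_t$.

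Consequently, after a hit at $d_i$ and the accompanying deletions, $d_i$ holds the applicant in place of $s_{i-1}$. For $t<i$, college $d_t$ holds $s_t$ in place of $s_{t-1}$. Student $s_0\in H$ is with $c$. All other deleted applications were rejected ones, so nobody else is affected and nobody is free.

When the repair finishes, every student is held by an ordinary college, or belongs to $H$ and has applied to $c$. Now apply Lemma~\ref{lem:least} and the first claim.
\end{proof}

\paragraph{All reports at once}
A repair is exponentially unlikely to be long, so we can afford a union bound over $H$ for that event. The less unlikely event that somebody applies to $c$ has to be excluded only once, for $E_T$.

\begin{lemma}\label{lem:main}
Under \eqref{eq:seats}, college $c$ is sealed at level $j$ with probability $1-O(\delta)$.
\end{lemma}

\begin{proof}
Put $\pi=kp/(2\kappa m)$ and $T=\lceil16K/\pi\rceil$. By \eqref{eq:par} and \eqref{eq:env},
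\[
|E_T\setminus P^*|\le KT=O(K^2Lm/k)=O(\delta m),
\]
which is at most $m$. By Lemma~\ref{lem:reg} and (D1), with probability $1-O(\delta)$,
\begin{equation}\label{eq:good}
E_T\text{ is regular, and no application in }E_T\setminus P^*\text{ goes to }c.
\end{equation}

Next condition only on a reference run that satisfies the conclusion of Lemma~\ref{lem:trails}, and fix $H$. Reveal the repair for $H$ until it finishes, makes $T$ new applications, or the revealed applications cease to be regular.

We claim that each new application ends the current chain with conditional probability at least $\pi$. In the slack case, it goes to one of at least $k$ colleges with vacancies with probability at least $k/(\kappa m)$. Otherwise the student has not yet applied to at least $k-\Lambda\ge k/2$ colleges of an available trail. He chooses one of them, say $d_i$, with probability at least $k/(2\kappa m)$. With probability at least $p$, he is then among the best $q$ applicants that $d_i$ has seen. This is a hit, since at least $q$ of those applicants rank above $s_i$.

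The repair has at most $j\le K$ chains. The probability that it remains regular and unfinished through $T$ new applications is at most
\[
\Pr\big(\mathrm{Bin}(T,\pi)<K\big)\le e^{-T\pi/8}\le e^{-2K}.
\]
There are at most $2^K$ sets $H$. So with probability at least $1-e^{-K}\ge1-1/m$, this happens for none of them.

Suppose that \eqref{eq:good} holds as well. By Lemma~\ref{lem:repair}, no repair becomes irregular within $T$ new applications. Hence every repair finishes within that many, and $R(H)\subseteq E_T$ for every $H$. By \eqref{eq:good}, $A(H)\subseteq A^*$.
\end{proof}

\begin{theorem}\label{thm:sp0}
If $\Delta\le0$, then under student-proposing DAA a given college has nothing to gain with probability
\[
1-O\!\left(\frac{(q+\log m)^{9/4}\log m}{m^{1/4}}\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, we may assume that $c$ is sealed at level $q(c)$. Under any report it retains $q(c)$ students after each rejection. By Lemma~\ref{lem:sealed} it obtains a subset of $A^*$, and its truthful set consists of the best members of $A^*$.
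\end{proof}

\paragraph{One student too many}
An unmatched student allows a college to enforce a set with a complete list.

\begin{lemma}\label{lem:sentinel}
Let $|H|=q(c)$, and let $\mu$ be a matching with $\mu(c)=H$ that is stable when $c$ ranks the members of $H$ first. Any such report gives $c$ the set $H$ under college-proposing DAA. If some student is unmatched in $\mu$, then ranking him directly after $H$ gives $c$ the set $H$ in every stable matching.
\end{lemma}

\begin{proof}
The first claim follows from (F2). By (F3), the unmatched student is unmatched in every stable matching for the reported lists. Stability then requires $c$ to be filled with students it ranks above him.
\end{proof}

It remains to find a set worth enforcing. Let $j\in\{q(c),q(c)-1\}$, and now suppose that
\[
v=n-j-\sum_{d\ne c}q(d)\ge1 .
\]
Run truthful \emph{college-proposing} DAA with capacity $j$ for $c$. All colleges fill, and $v$ students get no offer. Let $G_j$ be the set of $c$. Now raise its capacity to $j+1$ and continue. In this \emph{extra chain}, exactly one college at a time is short of one student. The chain ends when one of the $v$ students gets an offer.

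\begin{lemma}\label{lem:loss}
Let $q\le m/L$ and let $y\ge1$ be an integer. With probability $1-O(vyL/q)$, college $c$ loses at least $y$ members of $G_j$ during the extra chain.
\end{lemma}

\begin{proof}
We may assume that $q/(vyL)$, and hence $m$, exceeds a large constant. Then $y\le q/4$ and $qm\le n\le2\kappa qm$. Lemma~\ref{lem:reg} applies to the whole run, with $K=O(L)$ and $\Lambda=O(qL^2)=O(mL)$.

For $d\ne c$, consider the number of students who are among the first $\Lambda$ for both $c$ and $d$. By (D1) it is dominated by a binomial variable of mean $O(\Lambda^2/n)=O(qL^4/m)\le q/40$. It exceeds $q/4$ with probability at most $2^{-q/4}\le m^{-2}$. So with probability $1-O(1/m)$, the run is regular and no ordinary college approaches more than $q/4$ members of $G_j$.

Follow the extra chain until it ends, one of these two conditions fails, or $c$ has lost $y$ members of $G_j$. Before then, whenever an ordinary college makes an offer, $c$ still holds at least $q-1-q/4-q/4\ge q/3$ members of $G_j$ whom that college has not approached. By (D1) and (D2), the offer takes one of them from $c$ with probability at least $qp/(3\kappa n)=\Omega(1/(mL))$.

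The expected number of offers by ordinary colleges before we stop is therefore $O(ymL)$. College $c$ itself makes $O(\Lambda)=O(mL)$ offers. Each offer ends the chain with probability at most $2\kappa v/(qm)$. Thus we stop because the chain ends with probability $O(vyL/q)$. This bound also absorbs the term $O(1/m)$.
\end{proof}

\begin{theorem}\label{thm:sp1}
If $\Delta\ge1$ and $q\le m/\log m$, then under student-proposing DAA a given college has a beneficial report with probability $1-O(\Delta\log m/q)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:loss} with $j=q(c)$, $v=\Delta$ and $y=1$. Here $G_j$ is the set of $c$ in the college-optimal stable matching. At the moment when $c$ first loses a member of $G_j$, every college holds exactly its true capacity. Each college has made offers to an initial segment of its list, and each student holds his best offer. The current matching is therefore stable, and it gives $c$ a set other than $G_j$.

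By (F2), $G_j$ dominates and differs from the set of $c$ under student-proposing DAA. The college-optimal matching stays stable when $c$ moves $G_j$ to the top of its list, and it leaves a student unmatched. By Lemma~\ref{lem:sentinel}, $c$ can obtain $G_j$.
\end{proof}

\section{Manipulation of college-proposing DAA}\label{sec:cp}

When the colleges propose, the transition occurs one student earlier. Both of its sides follow from the preceding lemmas with $j=q(c)-1$.

\begin{theorem}\label{thm:cp0}
If $\Delta\le-1$, then under college-proposing DAA a given college has nothing to gain with probability
\[
1-O\!\left(\frac{(q+\log m)^{9/4}\log m}{m^{1/4}}\right).
\]
\end{theorem}

\begin{proof}
If $|A(S)|<q(c)$, then by (F3) college $c$ obtains $A(S)$ under every report. So assume that $|A(S)|\ge q(c)$, in which case $c$ fills under every report. Level $j=q(c)-1$ satisfies \eqref{eq:seats}. By Lemma~\ref{lem:main} we may assume that $c$ is sealed at this level. Let $A^*$ be the corresponding applicant set, and let $W$ consist of its best $q(c)$ members.

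Suppose some report gives $c$ the set $H$. The resulting matching remains stable if $c$ declares everybody outside $H$ unacceptable. By (F3), $c$ ends up with all of $H$ in $R(H)$. Execute $R(H)$ so that $c$ rejects one student at a time, and only when no other step is possible. From one such moment to the next, its number of students does not increase, and the final number is $q(c)$. So $c$ retains at least $q(c)-1$ students immediately after each rejection. Lemma~\ref{lem:sealed} gives $H\subseteq A^*$, and hence $W$ dominates $H$.

The reference run at level $q(c)-1$ must reject a member of $W$. Just before it first does so, $c$ has at least $q(c)$ students from $A^*$, the worst of whom lies in $W$. So it has exactly $W$. At that moment nobody is free, and everybody rejected by $c$ ranks below all of $W$. The current matching is thus stable in the true market. By (F2), the truthful set under college-proposing DAA dominates $W$, and therefore $H$.
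\end{proof}

Without a spare seat, a college can give its last seat to a student whom nobody else has approached. It thereby avoids the extra chain, which would cost it many better students.

\begin{theorem}\label{thm:cp1}
Let $\Delta\ge0$ and $q\le m/\log m$. With probability $1-O((\Delta+1)\log^2m/q)$, a given college has a profitable report under college-proposing DAA. If $\Delta\ge1$, then with the same probability it has a report that is profitable under every stable mechanism.
\end{theorem}

\begin{proof}
We may assume that $q/((\Delta+1)L^2)$ is large. Then $n\le2\kappa m^2$ and $\log n=O(L)$. Take $j=q(c)-1$, so that $v=\Delta+1$, and write $G=G_j$. Let $f$ be a student without an offer before the extra chain. Every ordinary college is then full of students it prefers to $f$. Assigning $f$ to $c$ therefore gives a matching that is stable when $c$ ranks $G\cup\{f\}$ first, and it leaves $\Delta$ students unmatched. By Lemma~\ref{lem:sentinel}, $c$ can obtain $G\cup\{f\}$ in both cases of the theorem.

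By (F1), the extra chain ends in the college-optimal stable matching of the true market. Let $G'$ be the set of $c$ in it. By (F2), it suffices to show that $G\cup\{f\}$ has higher total utility than $G'$.

Let $s$ be the last student approached by $c$ before the extra chain, let $B$ be the set of students it ranks above $s$, and put $\theta=u_c(s)$. Let $Y=G\setminus G'$. The set $G'\setminus G$ consists of $|Y|+1$ students, all ranked below $s$. The gain of $c$ is therefore at least
\begin{equation}\label{eq:gain}
\sum_{z\in Y}\big(u_c(z)-\theta\big)-\big(\theta-u_c(f)\big),
\end{equation}
and every term of the sum is nonnegative. With probability $1-O(1/n)$, all the variables $e^{-u_c(z)}$ lie in $[n^{-2},n]$, so that $\theta-u_c(f)\le3\log n$. By Lemma~\ref{lem:loss}, $|Y\cap B|\ge40\log n$ with probability $1-O((\Delta+1)L^2/q)$.

We next show that the order within $B$ does not affect which students are lost. Fix the other agents' lists. For $B'\subseteq S$, let $h(B')$ be the number of students that $c$ finally holds if it makes offers to exactly $B'$ while the other colleges follow DAA. Adding one offer raises $h$ by zero or one. Indeed, an accepted offer starts at most one chain, and that chain stops if $c$ loses a student. Thus $h$ is monotone. A given pair $(B,s)$ therefore occurs precisely when $B$ is the set ranked above $s$ and
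\[
h(B)<j=h(B\cup\{s\}).
\]
This condition does not involve the order within $B$, and neither do $G$ and the extra chain.

Condition on the other agents' lists, on $(B,s)$, and on the utilities of $c$ outside $B$. This determines $Y$. The variables $e^{-u_c(z)}$ for $z\in B$ are now independent exponentials conditioned to be less than $e^{-\theta}$. Their densities are decreasing, so each is less than $e^{-\theta}/2$ with probability at least $1/2$. If $|Y\cap B|\ge40\log n$, Hoeffding's inequality shows that, except with probability $n^{-5}$, at least $10\log n$ members of $Y$ have utility at least $\theta+\log2$. Then \eqref{eq:gain} is at least $(10\log2-3)\log n>0$.
\end{proof}

If students could be declared unacceptable, then by (F3) listing only $G\cup\{f\}$ would secure this set under every stable mechanism, even for $\Delta=0$. So the completeness requirement is essential for Theorem~\ref{thm:sp0}.

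All our bounds are uniform in $c$. Markov's inequality turns them into statements about the whole market.

\begin{corollary}\label{cor}
Fix $\kappa\ge1$ and $\varepsilon>0$, and let $m\to\infty$ with $q\le m^{1/9-\varepsilon}$. The following limits hold in probability.
\begin{itemize}
\item[(i)] Let $q/\log m\to\infty$. Under student-proposing DAA, the share of colleges with a beneficial report tends to $0$ if $\Delta\le0$, and to $1$ if $1\le\Delta=o(q/\log m)$. The same holds for profitable reports.
\item[(ii)] Let $q/\log^2m\to\infty$. Under college-proposing DAA, the share of colleges with a profitable report tends to $0$ if $\Delta\le-1$, and to $1$ if $0\le\Delta=o(q/\log^2m)$.
\end{itemize}
\end{corollary}

\section{Summary and Future Work}

Table~\ref{tab} collects the results. In the markets considered here, compulsory complete lists protect student-proposing DAA as long as every student has a seat, and the protection disappears with the first student who has none. College-proposing DAA needs one spare seat.

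\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
DAA variant & $\Delta\le-1$ & $\Delta=0$ & $1\le\Delta\ll q/\log^2m$\\
\midrule
student-proposing & $0$ (Thm.~\ref{thm:sp0}) & $0$ (Thm.~\ref{thm:sp0}) & $1$ (Thm.~\ref{thm:sp1})\\
college-proposing & $0$ (Thm.~\ref{thm:cp0}) & $1$ (Thm.~\ref{thm:cp1}) & $1$ (Thm.~\ref{thm:cp1})\\
\bottomrule
\end{tabular}
\caption{Limiting share of colleges with a profitable complete report, for logit preferences with bounded weights and capacities of order $q$, where $\log^2m\ll q\le m^{1/9-\varepsilon}$.}
\label{tab}
\end{table}

The first row and all zeros also hold for beneficial reports in the sense of \cite{ASW}. The report in Theorem~\ref{thm:cp1} is not of this kind, since it accepts one poor student in exchange for many good ones. We have not determined how often college-proposing DAA admits beneficial reports when $\Delta\ge0$.

We do not expect the exponent $1/9$ to be optimal, and the largest capacity for which Theorem~\ref{thm:sp0} has an analogue is open. Our model also excludes strongly correlated preferences, such as Mallows mixtures with a fixed noise parameter below one. Finally, our manipulations require knowledge of the other agents' lists. It would be useful to know how much of the gain survives if a college can only guess which students will go unmatched.

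\end{document}
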